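# Polynomial Quasi-Monte-Carlo Rules for Stochastic Programs with Semidefinite Recourse Are Equivalent to Exponential Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

Two-stage stochastic quadratic programs with normal data are studied in growing dimension. Their coefficients are polynomially bounded, and their second-stage region is a well-rounded set given by a linear matrix inequality. We prove that accurate quasi-Monte-Carlo rules for these programs can be generated in polynomial time if and only if some language decidable in time $2^{O(r)}$ needs Boolean circuits of size $2^{\Omega(r)}$. With a convex quadratic first stage on a box, the programs admit a deterministic fully polynomial additive approximation scheme if and only if promise-P equals promise-BPP. For a polyhedral second stage, the first equivalence holds when the rules must also approximate the gradient, and rules for values alone still force circuit size $2^{\Omega(\sqrt r)}$. The main tool is geometric: the convex hull of the edge midpoints of a cube and the vertices accepted by a circuit is a projection of a spectrahedron of size polynomial in that of the circuit.

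## 1. Introduction

Random sampling makes stochastic programs with many uncertain parameters solvable to moderate accuracy. Quasi-Monte-Carlo methods try to do the same with deterministic points. This paper determines what would be needed for them to succeed in every dimension.

The problem under study is

$$\min\quad f(x)=P(x)+Q(x), \tag{1a}$$

$$\text{subject to}\quad x\in\mathcal F=[0,1]^n, \tag{1b}$$

where

$$Q(x)=\mathbb E\,Q(x,\omega), \tag{1c}$$

$$Q(x,\omega)=\max\left\{-\tfrac12y^TGy+y^T(h(\omega)-Tx)\ \middle|\ y\in\mathcal Z\right\}. \tag{1d}$$

Here $P$ is convex quadratic, $G$ is positive semidefinite, $\omega$ is standard normal in $R^r$, and $h$ is affine. The region $\mathcal Z=\{y\in R^s\mid W(y)\preceq q\}$ is a spectrahedron of size $t$: the map $W$ is linear, and $W(y)$ and $q$ are symmetric $t\times t$ matrices. Stochastic programs with semidefinite constraints are treated in [1]. We call the problem *polyhedral* if these matrices are diagonal, which gives the quadratic recourse model of Rockafellar and Wets [2].

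A problem *has size $\ell$* if it satisfies the next two assumptions. All problems below are of this kind.

**Assumption 1.** The dimensions $n,r,s,t$ are at most $\ell$. Every entry of the data is a rational number whose absolute value and encoding length are at most $\ell$.

**Assumption 2.** The set $\mathcal Z$ lies in the ball of radius $\ell$ about the origin. It contains the ball of radius $1/\ell$ about a point that is part of the data.

A *rule* consists of nodes $\omega^1,\dots,\omega^N\in R^\ell$ and weights $\xi^i\ge0$ with sum one. Using the first $r$ coordinates of each node, it gives

$$Q_N(x)=\sum_{i=1}^N\xi^iQ(x,\omega^i). \tag{2}$$

One wants, for all $x\in\mathcal F$,

$$|Q(x)-Q_N(x)|\le\varepsilon, \tag{3}$$

and, when $G$ is positive definite,

$$\|\nabla Q(x)-\nabla Q_N(x)\|\le\varepsilon. \tag{4}$$

Zhou, Su, and Jiang [3] base a feasible linear-equations method for polyhedral problems on these two estimates. They take $\varepsilon$ to be nearly of order $1/N$, with an unspecified constant. The cost of such a method depends on how that constant grows with the problem.

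We say that a class of problems has *polynomial rules* if a deterministic algorithm, given $\ell$ and an integer $1/\varepsilon$, prints in time $\operatorname{poly}(\ell/\varepsilon)$ one rule that meets the required estimates on every problem of size $\ell$ in the class. Efficiently computable nodes with error $\operatorname{poly}(\ell)N^{-\alpha}$, for any fixed $\alpha>0$, would suffice.

Earlier work leaves the existence of such rules open. Two-stage programs are #P-hard at exponentially high accuracy [4, 5], but random sampling solves them at inverse polynomial accuracy [6]. Heitsch, Leövey, and Römisch [7] explain the success of randomized lattice rules when the effective dimension is small. Meka [8] approximates the expected maximum of a list of normal variables deterministically, in polynomial time for fixed relative accuracy. Explicit point sets of quasi-polynomial size are known for indicators of polytopes [9] and boxes [10]. The exponential lower bounds in [8, 11] concern arbitrary norms or convex bodies given by oracles, and do not cover programs with short descriptions.

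Our answer involves two central conjectures of complexity theory. One is $\mathrm{prP}=\mathrm{prBPP}$: every promise problem solvable in randomized polynomial time is solvable in deterministic polynomial time. The other is the hypothesis of Impagliazzo and Wigderson [12]:

**(IW)** There are $\gamma>0$ and a language decidable in time $2^{O(r)}$ whose restriction to $r$-bit inputs needs circuits of size at least $2^{\gamma r}$ for all large $r$.

The results are as follows.

(a) For a Boolean function $C$ on $\{-1,1\}^r$, let $\mathcal K_C$ be the convex hull of the accepted vertices and all edge midpoints of the cube. The least size of a spectrahedron projecting onto $\mathcal K_C$ and the circuit size of $C$ are each bounded by a polynomial in the other and $r$ (Theorem 9).

(b) Problem (1) has polynomial rules for (3) if and only if (IW) holds. Polyhedral problems with positive definite $G$, the second-stage model of [3], have polynomial rules for (3) and (4) together if and only if (IW) holds (Theorem 13).

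(c) Problem (1) can be solved to accuracy $\varepsilon$ in deterministic time $\operatorname{poly}(\ell/\varepsilon)$ if and only if $\mathrm{prP}=\mathrm{prBPP}$. The same is true of computing the Gaussian mean width of $\mathcal Z$ (Theorem 14).

(d) With a constant polynomial in $\ell$, no rules converge at a rate $N^{-\alpha}$ with $\alpha>1/2$, even on polyhedral problems (Theorem 17).

Circuits have long been encoded by small linear programs; see Avis et al. [13] and Hrubeš [14]. For general circuits those encodings cut the rejected corners of the cube to exponentially small depth. This suffices for our statement about gradients, but it is invisible in function values. Interactive and no-signaling proofs give large gaps with linear programs of quasi-polynomial size [15, 16]; see also [17]. Our polyhedral construction is in that spirit.

The main new step is to obtain cuts of constant depth and polynomial size together. We use low-degree extensions as in [15, 17], and bias amplification by expander walks as in [18, 19]. Semidefinite reasoning about codes built from such walks appears in [20].

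Section 2 converts a circuit into a second-stage problem. Section 3 proves the two equivalences, Section 4 treats the rate, and Section 5 describes what remains open.

## 2. Algorithm

A circuit $C$ of size $S$ has wires $1,\dots,S$. The first $r\ge3$ are inputs. Each later wire is a Boolean function of two earlier wires, and wire $S>r$ is the output. Input bits $w_i$ are identified with signs $\sigma_i=(-1)^{w_i}$. The fraction of accepted inputs is $\operatorname{acc}(C)$. For $w\in\mathbb F_2^S$, let $\nu_j(w)$ be $1$ if $w$ violates gate $j$, and $0$ otherwise. Coordinates of binary vectors are also regarded as real functions with values $0$ and $1$.

Put $\chi_a(w)=(-1)^{a\cdot w}$. For $A\subset\mathbb F_2^S$, let $V(A)$ be the real span of $\{\chi_a\mid a\in A\}$. For a family $\mathcal A$ of such sets, let $\Sigma(\mathcal A)$ consist of the sums of squares $p^2$, where each $p$ lies in some $V(A)$ with $A\in\mathcal A$. Write

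$$u\le_{\mathcal A}v\quad\text{if}\quad v-u\in\Sigma(\mathcal A).$$

Let $\Pi_j$ set all coordinates after the $j$th to zero. We use four immediate facts.

(F1) If $A$ is a subspace, $V(A)$ consists of all functions of $(a\cdot w)_{a\in A}$. Hence its nonnegative members are squares in $V(A)$.

(F2) Each $V(A)$ is invariant under translations of $w$.

(F3) If $u\in\Sigma(\mathcal A)$ and $p\in V(B)$, then $p^2u\in\Sigma(\{A+B\mid A\in\mathcal A\})$. This applies in particular to indicators, for which $p^2=p$.

(F4) If $u\in\Sigma(\mathcal A)$, then $u\circ\Pi_j\in\Sigma(\{\Pi_jA\mid A\in\mathcal A\})$.

Let $\mathcal T$ be the family of subspaces spanned by at most three of the unit vectors $e_1,\dots,e_S$.

We also need explicit expanders. On any square number of vertices, the Margulis graph is $8$-regular, and its nontrivial eigenvalues have modulus at most $5\sqrt2$ [21, Theorem 8.2]. The normalized adjacency matrix $\Gamma$ of its sixteenth power therefore satisfies

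$$\|\Gamma-J\|\le1/6, \tag{5}$$

where $J$ is the averaging matrix.

The algorithm has a semidefinite variant (SD), a polyhedral variant (LP), and an elementary variant (EL).

**Algorithm 3.**

(S.0) (Initialization) Set

$$L=\lceil\log_2S\rceil,\quad d=\lceil\sqrt L\rceil+1,\quad m=\lceil L/\log_2d\rceil,\quad K=2\lceil\log_2(6S)\rceil.$$

Let $\mathbb F$ be the field whose order $\kappa$ is the least power of $4$ with $\kappa\ge6md$. Choose $X\subset\mathbb F$ with $|X|=d$, and distinct points $\iota(1),\dots,\iota(S)\in X^m$.

For $z\in\mathbb F_2^S$, let $p_z$ be the polynomial of degree less than $d$ in each of $m$ variables that equals $z_j$ at $\iota(j)$ and vanishes elsewhere on $X^m$.

(S.1) (Basic Tests) For $\zeta=(c,\rho)\in\mathbb F\times\mathbb F^m$, define $b_\zeta\in\mathbb F_2^S$ by

$$b_\zeta\cdot z=\operatorname{Tr}_{\mathbb F/\mathbb F_2}(c\,p_z(\rho)).$$

For each axis-parallel line $\lambda\subset\mathbb F^m$, let $U_\lambda$ be the span of all $b_{(c,\rho)}$ with $\rho\in\lambda$. Let $\mathcal L$ be the family of these subspaces, and $U$ their union.

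(S.2) (Repeated Tests) For (SD), place the graph in (5) on $\mathbb F\times\mathbb F^m$. Let $\mathcal R$ be the set of sums $b_{\zeta_1}+\dots+b_{\zeta_k}$ along walks, for $0\le k\le K$. Let $\mathcal B$ consist of the single set $\mathcal R+U$.

For (LP), let $\mathcal B$ consist of all sums of $K$ members of $\mathcal L$, with repetition allowed.

(S.3) (Choose the Family) For (SD) and (LP), set $\tau=1$ and

$$\mathcal A=\{\Pi_jB+A\mid 0\le j\le S,\ B\in\mathcal B,\ A\in\mathcal T\}.$$

For (EL), set $\tau=2^{-S}$ and $\mathcal A=\mathcal T$.

(S.4) (Second Stage) The vector $y$ consists of $v,\bar v\in R^r$ and one number $\Lambda_a$ for each $a\in\bigcup_{A\in\mathcal A}(A+A)$. Extend $\Lambda(\chi_a)=\Lambda_a$ linearly, and put

$$\theta=\Lambda_0,\qquad Y_i=\Lambda_{e_i}+v_i\quad(i\le r).$$

Output the set $\mathcal Z_C$ defined by

$$(\Lambda_{a+b})_{a,b\in A}\succeq0\qquad(A\in\mathcal A), \tag{6a}$$

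$$|v_i|\le\bar v_i\le1-\theta\qquad(i\le r), \tag{6b}$$

$$\sum_{i\le r}\bar v_i+2\Lambda\Big(1-w_S+\sum_{j>r}\nu_j\Big)\le(r-\tau)(1-\theta). \tag{6c}$$

*Remarks*

(a) Constraint (6a) says that $\Lambda$ is nonnegative on $\Sigma(\mathcal A)$. In every variant $\mathcal T\subset\mathcal A$.

(b) If $A$ is a subspace, the eigenvalues of the matrix in (6a) are the linear forms $\sum_{a\in A}\Lambda_a\chi_a(w)$. That constraint is then a list of $|A|$ linear inequalities. Thus (LP) and (EL) give polyhedra.

(c) Following an error gate by gate can lose a factor two at every gate. We instead follow one quantity that tests whether any error has occurred among the first $j$ wires. The relative loss per gate is then $O(1/S)$.

**Lemma 4.** *The set $\mathcal Z_C$ lies in $[-1,1]^s$ and satisfies Assumptions 1 and 2. Its size and construction time are $S^{O(1)}$ for (SD) and (EL), and $S^{O(\log S)}$ for (LP).*

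*Proof.* We have $m\le d^2$, $\kappa\le24d^3\le d^8$, and $S\le d^m\le2dS$. Hence $\kappa^{m+1}$ and $\kappa^d$ are $S^{O(1)}$. The restriction of $p_z$ to an axis-parallel line is determined by $d$ values, so $|U_\lambda|\le\kappa^d$. The graph has constant degree and $K=O(\log S)$, so $|\mathcal R|=S^{O(1)}$. These bounds give the stated dimensions and times. All coefficients have magnitude and encoding length $O(S)$.

Constraints (6a) and (6b) give $|\Lambda_a|\le\theta\le1$, so $\mathcal Z_C\subset[-1,1]^s$. Take $\theta=1/(16S)$, all other $\Lambda_a=0$, $v=0$, and $\bar v_i=1/3$. The matrices in (6a) then equal $\theta I$. The left side of (6c) is at most $r/3+1/16$, so (6b) and (6c) have slack at least $1/3$. A ball of radius $\Omega(1/(S^2st))$ about this point is therefore feasible. □

Let $I_\rho(z)$ be the indicator of $p_z(\rho)=0$. Averaging over $c\in\mathbb F$ shows that

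$$\varphi:=\mathbb E_\zeta\chi_{b_\zeta}=\mathbb E_\rho I_\rho .$$

**Lemma 5.** *For every $i\le S$, we have $\varphi\le_{\mathcal L}\frac76-z_i$.*

*Proof.* Let $\rho^0$ lie on an axis-parallel line $\lambda$. If $p_z(\rho^0)\ne0$, then $p_z$ has fewer than $d$ zeros on $\lambda$. Hence

$$I_{\rho^0}+d/\kappa-\mathbb E_{\rho\in\lambda}I_\rho\ge0.$$

This function belongs to $V(U_\lambda)$, so it is a square by (F1).

Start at $\iota(i)$ and replace its coordinates, one at a time, by independent uniform elements of $\mathbb F$. Average the corresponding inequalities and add them. The sum telescopes to

$$\varphi\le_{\mathcal L}I_{\iota(i)}+md/\kappa.$$

Since $I_{\iota(i)}=1-z_i$ and $md/\kappa\le1/6$, the claim follows. □

Put $\delta=2^{-K/2}\le1/(6S)$ and $\mathcal B_i=\{B+\{0,e_i\}\mid B\in\mathcal B\}$.

**Lemma 6.** *For each of (SD) and (LP), there is a function $\beta$ with $\beta(0)=1$ such that*

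$$\beta\le_{\mathcal B}1,\qquad \pm z_i\beta\le_{\mathcal B_i}\delta z_i\quad(i\le S). \tag{7}$$

*Proof.* For (LP), take $\beta=\varphi^K$. Each $\varphi^k$ is an average of products of $k$ indicators $I_\rho$. Multiplying Lemma 5 by $z_i$ and by these products gives

$$z_i\varphi^{k+1}\le_{\mathcal B_i}\tfrac16z_i\varphi^k\qquad(k<K).$$

Thus $z_i\beta\le_{\mathcal B_i}6^{-K}z_i\le_{\mathcal B_i}\delta z_i$. Fact (F1) gives $0\le_{\mathcal B}\beta\le_{\mathcal B}1$, and (7) follows.

For (SD), consider vectors indexed by $\zeta$, with the inner product normalized by $\|\mathbf1\|=1$. Let $D=\operatorname{diag}(\chi_{b_\zeta}(z))$, and define

$$u_0=\mathbf1,\qquad u_{k+1}=\Gamma Du_k,\qquad \alpha_k=\langle\mathbf1,u_k\rangle,\qquad u_k'=u_k-\alpha_k\mathbf1.$$

Take $\beta=\alpha_K$. It is an average of characters $\chi_a$ with $a\in\mathcal R$. Hence $\beta(0)=1$, and the identity $1-\chi_a=\frac12(1-\chi_a)^2$ gives $\beta\le_{\mathcal B}1$.

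The recursion gives

$$u'_{k+1}=(\Gamma-J)Du_k,\qquad \alpha_{k+1}=\varphi\alpha_k+\langle\mathbf1,Du'_k\rangle.$$

For $k\le K$, the function $\alpha_k$ and the entries of $u_k,u'_k$ lie in $V(\mathcal R)$. Thus $\varphi\alpha_k$ and the entries of $Du_k,Du'_k$ lie in $V(\mathcal R+U)$. A positive semidefinite quadratic form in such functions belongs to $\Sigma(\mathcal B)$. Since $D^2=I$, (5) and the Cauchy–Schwarz inequality yield

$$\|u'_{k+1}\|^2\le_{\mathcal B}\tfrac1{36}\left(\alpha_k^2+\|u'_k\|^2\right),\qquad
\alpha_{k+1}^2\le_{\mathcal B}2\varphi^2\alpha_k^2+2\|u'_k\|^2. \tag{8}$$

Next, $\varphi-\varphi^2=\mathbb E_\rho(I_\rho-\varphi)^2$ belongs to $\Sigma(\{U\})$. Combine this with Lemma 5 and multiply by $(z_i\alpha_k)^2$. By (F3),

$$z_i\varphi^2\alpha_k^2\le_{\mathcal B_i}\tfrac16z_i\alpha_k^2. \tag{9}$$

For $\Phi_k=\alpha_k^2+6\|u'_k\|^2$, inequalities (8) and (9) give

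$$z_i\Phi_{k+1}\le_{\mathcal B_i}z_i\left(\tfrac12\alpha_k^2+\tfrac{13}6\|u'_k\|^2\right)\le_{\mathcal B_i}\tfrac12z_i\Phi_k.$$

The same family $\mathcal B_i$ serves at every step. Since $\Phi_0=1$, we obtain $z_i\beta^2\le_{\mathcal B_i}\delta^2z_i$. Finally,

$$2\delta z_i(\delta\pm\beta)=z_i(\delta\pm\beta)^2+z_i(\delta^2-\beta^2),$$

which proves (7). □

**Lemma 7.** *Let $w'$ be the correct wire values on some input. Put $z=w+w'$ and $\Delta=\sum_{i\le r}z_i+\sum_{j>r}\nu_j(w)$. In every variant,*

$$\tau z_S\le_{\mathcal A}2\Delta. \tag{10}$$

*If each wire is used at most once as a gate input, then (10) also holds with $\mathcal A=\mathcal T$ and $\tau=1$.*

*Proof.* By (F2) we may use $z$ as the variable. Let gate $j$ have inputs $a,b<j$. If $z_j=1$ and $z_a=z_b=0$, then $w$ violates that gate. By (F1),

$$z_j(1-z_a)(1-z_b)\le_{\mathcal T}\nu_j,\qquad z_j\le_{\mathcal T}z_a+z_b+\nu_j. \tag{11}$$

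Induction gives $z_j\le_{\mathcal T}(2^j-1)\Delta$, which settles (EL). If no wire is used twice, repeated substitution gives $z_S\le_{\mathcal T}\Delta$.

For (SD) and (LP), put $\beta_j=\beta\circ\Pi_j$. Then $\beta_0=1$, $\beta_S=\beta$, and

$$\beta_{j-1}-\beta_j=z_j\beta_{j-1}-z_j\beta_j. \tag{12}$$

We bound the right side using (7), (F3), and (F4). For every $j$, we have $-z_j\beta_j\le_{\mathcal A}\delta z_j$. For an input wire, we use $z_j\beta_{j-1}\le_{\mathcal A}z_j$. For a gate, write

$$z_j=z_jz_a+z_j(1-z_a)z_b+z_j(1-z_a)(1-z_b).$$

The first two terms contain a factor $z_a$ or $z_b$ with index at most $j-1$. On them, (7) bounds $\beta_{j-1}$ by $\delta$. On the last term, bound $\beta_{j-1}$ by $1$ and apply (11). Each multiplier involves only the wires $a,b,j$, so

$$z_j\beta_{j-1}\le_{\mathcal A}\delta z_j+\nu_j.$$

Summing (12) gives

$$1-\beta\le_{\mathcal A}\Delta+2\delta\sum_{j\le S}z_j. \tag{13}$$

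On the other hand, for every $j$,

$$1-\beta-(1-\delta)z_j=(1-z_j)(1-\beta)+z_j(\delta-\beta)\in\Sigma(\mathcal A). \tag{14}$$

Substituting (14) into (13) yields

$$\Big(1-\frac{2\delta S}{1-\delta}\Big)(1-\beta)\le_{\mathcal A}\Delta.$$

One more use of (14) gives $(1-\delta-2\delta S)z_S\le_{\mathcal A}\Delta$. The coefficient is at least $1/2$. □

For $\omega\in R^r$, let $\sigma$ be its sign vector, with $\operatorname{sign}0=1$, and let $\mu=\min_i|\omega_i|$. Define

$$Q_C^0(x,\omega)=\max\{\omega^TY-x\theta\mid y\in\mathcal Z_C\}\qquad(x\ge0).$$

**Lemma 8.** *Whenever (10) holds, every $y\in\mathcal Z_C$ satisfies*

$$\omega^TY-x\theta\le\|\omega\|_1-\tau\mu+\theta\big(C(\sigma)\tau\mu-x\big). \tag{15}$$

*Moreover,*

$$Q_C^0(x,\omega)=\|\omega\|_1-\tau\mu+C(\sigma)(\tau\mu-x)_+. \tag{16}$$

*Proof.* Let $w'$ be the wire values on input $\sigma$. Then $2z_i=1-\sigma_i\chi_{e_i}(w)$ for $i\le r$. By (6b) and (6c),

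$$\begin{aligned}
r-\sigma^TY&=2\Lambda\Big(\sum_{i\le r}z_i\Big)+r(1-\theta)-\sigma^Tv\\
&\ge\tau(1-\theta)+2\Lambda(\Delta)+2\Lambda(1-w_S).
\end{aligned}$$

The last two terms are nonnegative. If $C(\sigma)=0$, then $z_S=w_S$, and (10) shows that their sum is at least $\tau\theta$. In either case, $r-\sigma^TY\ge\tau(1-C(\sigma)\theta)$. Since $|Y_i|\le1$,

$$\|\omega\|_1-\omega^TY=\sum_i|\omega_i|(1-\sigma_iY_i)\ge\mu(r-\sigma^TY).$$

This proves (15), and hence the upper bound in (16).

For equality, first take $\Lambda=0$. Let $v$ equal $\sigma$, except that one coordinate attaining $\mu$ is multiplied by $1-\tau$, and let $\bar v_i=|v_i|$. This feasible point has value $\|\omega\|_1-\tau\mu$. If $C(\sigma)=1$, we may also take $\Lambda$ to be evaluation at $w'$ and $v=\bar v=0$. That point has value $\|\omega\|_1-x$. □

**Theorem 9.** *Let $r\ge3$. If $C$ has a circuit of size $S$, then $\mathcal K_C$ is a linear image of a spectrahedron of size $S^{O(1)}$, which can be constructed in polynomial time. Conversely, if $\mathcal K_C$ is a linear image of any real spectrahedron of size $t$, then $C$ has a circuit of size $(r+t)^{O(1)}$.*

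*Proof.* In direction $\omega$, the best edge midpoint has value $\|\omega\|_1-\mu$. The vertex $\sigma$ has value $\|\omega\|_1$, and every other vertex has value at most $\|\omega\|_1-2\mu$. By (16) with $\tau=1$, the sets $\mathcal K_C$ and $Y(\mathcal Z_C)$ have the same support function. They are therefore equal, and Lemma 4 for (SD) gives the first assertion.

The converse follows the rounding method of Briët, Dadush, and Pokutta [22]. Assume that $C$ is not constant. Each rejected $\sigma'$ defines a facet $\sigma'^TY\le r-1$. By the factorization theorem [23], the slack matrix of a polytope with a lift of size $t$ has a positive semidefinite factorization of order at most $t+1$. In particular,

$$r-1-\sigma'^T\sigma=\langle A_{\sigma'},B_\sigma\rangle,\qquad A_{\sigma'},B_\sigma\succeq0,$$

for rejected $\sigma'$ and accepted $\sigma$.

Restrict to the span of the ranges of the $B_\sigma$. Choose a convex combination of them with largest determinant, and make it the identity by a congruence. Optimality gives $\operatorname{tr}B_\sigma\le t+1$, and averaging the factorization gives $\operatorname{tr}A_{\sigma'}\le2r$.

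Among the vectors $(1,\sigma',A_{\sigma'})$, choose a basis of their span with largest volume. It has $k\le1+r+(t+1)^2$ members. Every other such vector has coefficients in $[-1,1]$ in this basis. For an input $\sigma$, consider

$$\min_{B\succeq0,\ \operatorname{tr}B\le t+1}\ \max_{\sigma'\text{ in the basis}}\left|r-1-\sigma'^T\sigma-\langle A_{\sigma'},B\rangle\right|.$$

This is zero if $\sigma$ is accepted. If $\sigma$ is rejected, the expression inside the absolute value is at most $-1$ for $\sigma'=\sigma$, so the minimum is at least $1/k$. Round the $k$ matrices to inverse polynomial accuracy. The ellipsoid method [24] then distinguishes the two cases in polynomial time, which gives the required circuit. □

## 3. Convergence

We use two known results.

**Proposition 10** (see [12]). *Under (IW), one can compute in time $\operatorname{poly}(S)$ a list of $S$-bit strings with the following property. For every circuit $C$ of size at most $S$, the fraction of strings whose initial bits $C$ accepts is within $1/S$ of $\operatorname{acc}(C)$.*

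**Proposition 11** (see [25]). *The following are equivalent: $\mathrm{prP}=\mathrm{prBPP}$; a deterministic polynomial-time algorithm distinguishes $\operatorname{acc}(C)\ge2/3$ from $\operatorname{acc}(C)\le1/3$; a deterministic algorithm estimates $\operatorname{acc}(C)$ within $\varepsilon$ in time $\operatorname{poly}(S/\varepsilon)$.*

**Lemma 12.** *There is a map $\psi$ from bit strings to rational nodes, depending only on $\ell$ and $\varepsilon$ and computable in time $\operatorname{poly}(\ell/\varepsilon)$, with the following property. Fix a problem of size $\ell$ and $x\in\mathcal F$. Let $u(\omega)$ be $Q(x,\omega)$ or, if $G\succ0$, a component of $\nabla_xQ(x,\omega)$. Then, for uniform $b$,*

$$|\mathbb E\,u(\psi(b))-\mathbb E\,u(\omega)|\le\varepsilon.$$

*Moreover, $u\circ\psi$ is uniformly within $2\varepsilon$ of a constant plus $\varepsilon\sum_jC_j$, where the number and sizes of the circuits $C_j$ are $\operatorname{poly}(\ell/\varepsilon)$. For rational $x$ these circuits can be constructed in polynomial time.*

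*Proof.* The function $Q(x,\omega)$ is Lipschitz in each argument with constant $\ell^3$. If $G\succ0$, its least eigenvalue is at least $2^{-\operatorname{poly}(\ell)}$. The maximizer $y^*$ and the gradient $\nabla_xQ=-T^Ty^*$ are then Lipschitz with constant $2^{\operatorname{poly}(\ell)}$.

Use $k$ bits for each coordinate of $\psi$. They select a dyadic interval, and the coordinate is the normal quantile of its midpoint, rounded to $k$ binary places. Each coordinate is $O(\sqrt k)$, and the quantile coupling gives $\mathbb E\|\psi(b)-\omega\|=O(\ell2^{-k/2})$. A suitable $k=\operatorname{poly}(\ell,\log(1/\varepsilon))$ proves the first claim. It also lets us round $x$ to $k$ binary places with negligible error.

By Assumption 2, the ellipsoid method [24] finds in polynomial time a point of $\mathcal Z$ whose objective value is within $2^{-k}$ of optimal. If $G\succ0$, strong concavity makes this point close to $y^*$. Thus $u(\psi(b))$ is computable within $\varepsilon$, and it is polynomially bounded. Let the $C_j$ compare the computed value with consecutive multiples of $\varepsilon$. □

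For standard normal $\omega$, the signs $\sigma$ are uniform and independent of $\mu$. The density of $|\omega_i|$ is less than one, so

$$\mathbb P(\mu>a)\ge1-ra\quad(a\ge0),\qquad \mathbb E\mu\ge\frac1{2r}. \tag{17}$$

For $\tau=1$, Lemma 8 gives

$$\mathbb E\,Q_C^0(0,\omega)=\mathbb E(\|\omega\|_1-\mu)+\operatorname{acc}(C)\,\mathbb E\mu. \tag{18}$$

To obtain problems with $G=I$, put

$$Q_C^M(x,\omega)=\max\left\{-\tfrac12\|y\|^2+M\Big(\omega^TY-\frac{x\theta}{8r}\Big)\ \middle|\ y\in\mathcal Z_C\right\}$$

for a positive integer $M$. Since $\|y\|^2\le s$,

$$0\le M\,Q_C^0\big(x/(8r),\omega\big)-Q_C^M(x,\omega)\le s/2. \tag{19}$$

When several circuits are compared, $s$ denotes the largest of their second-stage dimensions.

**Theorem 13.** *Under Assumptions 1 and 2, the following are equivalent.*

(i) *(IW) holds.*

(ii) *There are polynomial rules that satisfy (3) for all problems (1), and (4) for those with $G\succ0$.*

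(iii) *Problems with $n=1$ and $G=I$ have polynomial rules for (3).*

(iv) *Polyhedral problems with $G\succ0$ have polynomial rules for (3) and (4).*

*Moreover, if polyhedral problems with $n=1$ and $G=I$ have polynomial rules for (3) alone, then some language decidable in time $2^{O(r)}$ needs circuits of size $2^{\Omega(\sqrt r)}$ for all large $r$.*

*Proof.* Assume (i), and apply Lemma 12 with $\varepsilon/(10\ell)$ in place of $\varepsilon$. Take the list in Proposition 10 for a sufficiently large $S=\operatorname{poly}(\ell/\varepsilon)$. Its images under $\psi$, with equal weights, form a rule that does not depend on the problem or on $x$. The list approximates every $\operatorname{acc}(C_j)$ within $1/S$, which proves (ii). Clearly (ii) implies (iii) and (iv).

For the converses we use the standard way of obtaining a hard language from a generator [26]. Fix $\varepsilon=1/8$, and suppose that the rules are printed in time at most $\ell^c$ for large $\ell$. For large $r$, take the rule for $\ell=2^{\lfloor r/(2c)\rfloor}$. It has at most $2^{r/2}$ nodes.

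Define $C(\sigma)=1$ exactly when $\sigma$ is not the sign vector of the first $r$ coordinates of a node. These functions form a language decidable in time $2^{O(r)}$, and $\operatorname{acc}(C)\ge3/4$. Suppose that $C$ has a circuit of size $S$.

*Values.* Use (SD) or (LP). Compare $Q_C^M$ with $Q_{C_0}^M$ at $x=0$, where $C_0$ rejects every input and $M=4rs$. By (16), the functions $Q_C^0$ and $Q_{C_0}^0$ agree at every node. By (19), the two values of the rule differ by at most $s/2$. By (17)–(19), the two expectations differ by at least

$$\frac{3M}{8r}-\frac s2=s.$$

Since $s>s/2+2\varepsilon$, the rule fails on one of the two problems. That problem cannot have size $\ell$. By Lemma 4, $S^{O(1)}>\ell$ for (SD), and $S^{O(\log S)}>\ell$ for (LP). This proves that (iii) implies (i), and also the last assertion.

*Gradients.* Use (EL), with objective $-\frac12y^TGy+\omega^TY-x\theta$. Put

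$$x_0=\frac{\tau}{8r},\qquad G=\frac{x_0}{4s}I.$$

This polyhedral problem has size $S^{O(1)}$. Let $\theta^*$ be the value of $\theta$ at its maximizer for $x=x_0$. Then $\partial_xQ(x_0,\omega)=-\theta^*$, and the linear part of the objective there is at least $Q_C^0(x_0,\omega)-x_0/8$.

If $C(\sigma)=0$, then (15) and (16) give $\theta^*\le1/8$. This covers every node, so $|Q_N'(x_0)|\le1/8$. If $C(\sigma)=1$ and $\mu\ge1/(4r)$, then $\tau\mu-x_0\ge x_0$, and the same formulas give $\theta^*\ge7/8$. Hence

$$|Q'(x_0)|\ge\tfrac34\cdot\tfrac34\cdot\tfrac78>\tfrac14.$$

The rule violates (4), so $S^{O(1)}>\ell$. Thus (iv) implies (i). □

The next theorem allows the algorithm to inspect the data and to use any method.

**Theorem 14.** *Under Assumptions 1 and 2, each of the following tasks can be done in deterministic time $\operatorname{poly}(\ell/\varepsilon)$ if and only if $\mathrm{prP}=\mathrm{prBPP}$.*

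(i) *Compute $Q(0)$ within $\varepsilon$.*

(ii) *Find $x\in\mathcal F$ with $f(x)\le\min_{\mathcal F}f+\varepsilon$.*

(iii) *Compute the mean width $\mathbb E\max_{y\in\mathcal Z}g^Ty$ within $\varepsilon$, where $g$ is standard normal in $R^s$.*

*For (i) and (ii), the equivalence remains true when $n=1$, $G=I$, and $\varepsilon=1$.*

*Proof.* Suppose that $\mathrm{prP}=\mathrm{prBPP}$. Lemma 12 and Proposition 11 solve (i), of which (iii) is a special case.

For (ii), apply Lemma 12 with accuracy $\eta$, and replace $\omega$ by $\psi(b)$. This changes $f$ uniformly by at most $\eta$. If $y(b)\in\mathcal Z$ is the computed $\eta$-optimal second-stage point at $x$, then $-T^Ty(b)$ is an $\eta$-subgradient of $Q(\cdot,\psi(b))$. Its mean can be estimated within $\eta$ by the same threshold circuits and Proposition 11. The diameter of $\mathcal F$ and these subgradients are polynomially bounded. With $1/\eta=\operatorname{poly}(\ell/\varepsilon)$, the projected subgradient method therefore produces an $\varepsilon$-optimal averaged iterate in polynomial time.

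Conversely, let $C$ satisfy $\operatorname{acc}(C)\ge2/3$ or $\operatorname{acc}(C)\le1/3$. Use (SD) with $M=600rs$, and let $C'$ output its first input bit. By Proposition 11, it suffices to decide which case holds.

For (i), (17) and (18) show that

$$M\,\mathbb E\left[Q_C^0(0,\omega)-Q_{C'}^0(0,\omega)\right]$$

has the sign of $\operatorname{acc}(C)-1/2$ and modulus at least $50s$. By (19), estimates of $\mathbb E Q_C^M(0,\omega)$ and $\mathbb E Q_{C'}^M(0,\omega)$ within $1$ reveal this sign.

For (iii), apply the invertible map $(\Lambda,v,\bar v)\mapsto(\Lambda,MY,\bar v)$ to $\mathcal Z_C$. The image still has polynomial size. Its mean width is within $s$ of $M\,\mathbb EQ_C^0(0,\omega)$, because the other coordinates lie in $[-1,1]$. The same comparison applies.

For (ii), use the recourse $Q_C^M$ and $P(x)=Mx/(16r)$. By (16) and (19), we have $f^0-s/2\le f\le f^0$, where

$$(f^0)'(x)=\frac M{8r}\left(\frac12-\operatorname{acc}(C)\,\mathbb P\Big(\mu>\frac x{8r}\Big)\right).$$

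The probability is at least $7/8$ on $[0,1]$. The derivative is thus at most $-M/(96r)$ in the first case and at least $M/(96r)$ in the second. A $1$-optimal point lies within $96r(1+s/2)/M<1/2$ of $1$ in the first case, and within that distance of $0$ in the second. □

The construction also bears on derandomizing volume computation [27] for explicitly described bodies.

**Corollary 15.** *From a circuit $C$ one can construct in polynomial time a convex body, given as a projection of a spectrahedron, whose volume within a factor $2$ distinguishes $\operatorname{acc}(C)\ge2/3$ from $\operatorname{acc}(C)\le1/3$. The ratio of its outer and inner radii is polynomially bounded.*

*Proof.* Use (SD), and consider

$$\{(\omega,u)\mid\|\omega\|_\infty\le1,\ Q_C^0(0,\omega)\le u\le r\}.$$

The proof of Lemma 4 gives strict feasibility, so semidefinite duality represents this body as a projection of a spectrahedron. It contains the ball of radius $1/(2\sqrt r)$ about $(0,3/2)$. By (16), its volume is

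$$2^r\left(\frac r2+\frac{1-\operatorname{acc}(C)}{r+1}\right).$$

The two cases differ by a factor at least $1+1/(3r^2)$. For the product of $6r^2$ copies, they differ by more than $4$. □

## 4. Rate of Convergence

Good rules of polynomial cardinality always exist, by the usual sampling argument [6]. The difficulty in Theorem 13 lies entirely in computing them.

**Proposition 16.** *For $\ell,N\ge2$, some rule with $N$ nodes satisfies (3) on all problems of size $\ell$ with $\varepsilon=\operatorname{poly}(\ell)\sqrt{\log N/N}$.*

*Proof.* Take independent normal nodes and equal weights. For a fixed problem and a fixed $x$, the value $Q_N(x)$ is an $\ell^3/\sqrt N$-Lipschitz function of the nodes. It deviates from $Q(x)$ by more than $a$ with probability at most $2\exp(-Na^2/(2\ell^6))$.

There are $2^{\operatorname{poly}(\ell)}$ problems, and a grid of mesh $1/N$ in $\mathcal F$ has at most $(N+1)^\ell$ points. A union bound and Lipschitz continuity in $x$ give the claim. □

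The exponent $1/2$ cannot be improved before $N$ is exponential in the dimension. This needs no conjecture.

**Theorem 17.** *Let $r\ge4$ and $N\le2^{r-1}$. For every rule with $N$ nodes in $R^r$, there is a polyhedral problem of size $r^{O(1)}$ with $G\succ0$ such that*

$$|Q(0)-Q_N(0)|\ge\frac1{24r\sqrt N}.$$

*Proof.* For $J\subset\{1,\dots,r\}$, put $\sigma_J=\prod_{i\in J}\sigma_i$. The functions $(1\pm\sigma_J)/2$ have circuits of size at most $2r$ that use each wire at most once. By Lemma 7, we may take $\mathcal A=\mathcal T$ and $\tau=1$ in (S.4). The proof of Lemma 4 applies unchanged. Use the objective $-\frac12y^TGy+\omega^TY$ with $G=4^{-r}s^{-1}I$.

Let $e$ be the largest error of the rule on these problems. Its error on each corresponding $Q_C^0(0,\cdot)$ is at most $e'=e+4^{-r}/2$.

Let $\pi$ be the measure that places mass $\xi^i\mu(\omega^i)$ at the sign vector of each node, and put $\hat\pi(J)=\sum_\sigma\pi(\sigma)\sigma_J$. Subtracting (16) for the two choices of sign gives

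$$|\hat\pi(\emptyset)-\mathbb E\mu|\le2e',\qquad|\hat\pi(J)|\le2e'\quad(J\ne\emptyset).$$

The support of $\pi$ has at most $N$ points. The Cauchy–Schwarz inequality and Parseval's identity yield

$$\frac{\hat\pi(\emptyset)^2}N\le\sum_\sigma\pi(\sigma)^2\le2^{-r}\hat\pi(\emptyset)^2+4e'^2.$$

Either $e'>\mathbb E\mu/4$, or $\hat\pi(\emptyset)\ge\mathbb E\mu/2$ and $4e'^2\ge(\mathbb E\mu)^2/(8N)$. In both cases (17) gives $e'\ge1/(12r\sqrt N)$. Subtracting $4^{-r}/2$ proves the result. □

In particular, consider an estimate $C(\log N)^a/N$ with fixed $a$ that holds for all these problems. Taking $N=2^{r-1}$ shows that $C\ge2^{r/2}/r^{O(1)}$.

Because (18) is exact, the reduction also preserves the exponent of any algorithm.

**Theorem 18.** *Let $p>0$. Suppose that a deterministic, or randomized, algorithm computes $Q(0)$ within $\varepsilon$ in time $\operatorname{poly}(\ell)\varepsilon^{-p}$ for all problems (1) of size $\ell$ with $G=0$. Then an algorithm of the same kind computes $\operatorname{acc}(C)$ within $\varepsilon$ in time $\operatorname{poly}(S)\varepsilon^{-p}$ for every circuit of size $S$.*

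*Proof.* Apply (SD) to $C$ and to the two constant circuits $C_0$ and $C_1$. Write $a_C=\mathbb EQ_C^0(0,\omega)$. By (18),

$$\operatorname{acc}(C)=\frac{a_C-a_{C_0}}{a_{C_1}-a_{C_0}},$$

and the denominator is at least $1/(2r)$. Three evaluations to accuracy $\varepsilon/(16r)$ suffice. In the randomized case, repeat each a constant number of times and take the median. □

## 5. Conclusion

Under Assumptions 1 and 2, two-stage programs with semidefinite recourse capture the whole problem of derandomizing polynomial-time computation. Polynomial quasi-Monte-Carlo rules for them are equivalent to (IW), and a deterministic fully polynomial additive approximation scheme is equivalent to $\mathrm{prP}=\mathrm{prBPP}$. Both conjectures are widely believed, so such methods probably exist. The results concern the worst case and are compatible with fast convergence at small effective dimension.

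For polyhedral recourse the picture is not complete. The exact equivalence in Theorem 13(iv) uses the gradient estimate, and its hard instances have exponentially small $G$. For function values with $G=I$, we have shown that circuit lower bounds of order $2^{\Omega(r)}$ are sufficient and that bounds of order $2^{\Omega(\sqrt r)}$ are necessary. A polyhedral version of Theorem 9 of polynomial size would close this gap.

## References

[1] K. A. Ariyawansa and Y. Zhu, "Stochastic semidefinite programming: a new paradigm for stochastic optimization," *4OR*, vol. 4, pp. 239–253, 2006.

[2] R. T. Rockafellar and R. J.-B. Wets, "A Lagrangian finite generation technique for solving linear-quadratic problems in stochastic programming," *Mathematical Programming Study*, no. 28, pp. 63–93, 1986.

[3] C. Zhou, R. Su, and Z. Jiang, "A quasi-Monte-Carlo-based feasible sequential system of linear equations method for stochastic programs with recourse," *Mathematical Problems in Engineering*, vol. 2017, Article ID 1564642, 2017.

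[4] M. Dyer and L. Stougie, "Computational complexity of stochastic programming problems," *Mathematical Programming*, vol. 106, pp. 423–432, 2006.

[5] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, "A comment on 'Computational complexity of stochastic programming problems'," *Mathematical Programming*, vol. 159, pp. 557–569, 2016.

[6] A. Shapiro and A. Nemirovski, "On complexity of stochastic programming problems," in *Continuous Optimization*, pp. 111–146, Springer, 2005.

[7] H. Heitsch, H. Leövey, and W. Römisch, "Are quasi-Monte Carlo algorithms efficient for two-stage stochastic programs?" *Computational Optimization and Applications*, vol. 65, pp. 567–603, 2016.

[8] R. Meka, "A polynomial time approximation scheme for computing the supremum of Gaussian processes," *Annals of Applied Probability*, vol. 25, pp. 465–476, 2015.

[9] R. O'Donnell, R. A. Servedio, and L.-Y. Tan, "Fooling polytopes," arXiv:1808.04035, 2018.

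[10] "The inverse of the star discrepancy of Korobov's $p$-sets depends quasi-polynomially on the dimension and the error," arXiv:2612.23944, 2026.

[11] I. Bárány and Z. Füredi, "Computing the volume is difficult," *Discrete & Computational Geometry*, vol. 2, pp. 319–326, 1987.

[12] R. Impagliazzo and A. Wigderson, "P = BPP if E requires exponential circuits: derandomizing the XOR lemma," in *Proceedings of STOC*, pp. 220–229, 1997.

[13] D. Avis, D. Bremner, H. R. Tiwary, and O. Watanabe, "Polynomial size linear programs for problems in P," *Discrete Applied Mathematics*, vol. 265, pp. 22–39, 2019.

[14] P. Hrubeš, "On $\epsilon$-sensitive monotone computations," *Computational Complexity*, vol. 29, 2020.

[15] L. Fortnow and C. Lund, "Interactive proof systems and alternating time-space complexity," *Theoretical Computer Science*, vol. 113, pp. 55–73, 1993.

[16] Y. T. Kalai, R. Raz, and O. Regev, "On the space complexity of linear programming with preprocessing," in *Proceedings of ITCS*, 2016.

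[17] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: interactive proofs for muggles," *Journal of the ACM*, vol. 62, no. 4, 2015.

[18] J. Naor and M. Naor, "Small-bias probability spaces: efficient constructions and applications," *SIAM Journal on Computing*, vol. 22, pp. 838–856, 1993.

[19] A. Ta-Shma, "Explicit, almost optimal, epsilon-balanced codes," in *Proceedings of STOC*, pp. 238–251, 2017.

[20] V. L. Alev, F. G. Jeronimo, D. Quintana, S. Srivastava, and M. Tulsiani, "List decoding of direct sum codes," in *Proceedings of SODA*, 2020.

[21] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the American Mathematical Society*, vol. 43, pp. 439–561, 2006.

[22] J. Briët, D. Dadush, and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Mathematical Programming*, vol. 153, pp. 179–199, 2015.

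[23] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research*, vol. 38, pp. 248–264, 2013.

[24] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[25] O. Goldreich, "In a world of P = BPP," in *Studies in Complexity and Cryptography*, pp. 191–232, Springer, 2011.

[26] R. Impagliazzo, R. Shaltiel, and A. Wigderson, "Near-optimal conversion of hardness into pseudo-randomness," in *Proceedings of FOCS*, pp. 181–190, 1999.

[27] M. Dyer, A. Frieze, and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *Journal of the ACM*, vol. 38, pp. 1–17, 1991.
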